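\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\tA}{\boldsymbol{\mathcal{A}}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathscr{#1}}
\newcommand{\SO}{\set{SO}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdef}{\stackrel{\sf def}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{On the undecidability of convergence of the cyclic Jacobi algorithm for symmetric tensor diagonalization}
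\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we consider the cyclic Jacobi (or Jacobi CoM2) algorithm for the approximate orthogonal diagonalization of a real symmetric tensor, whose global convergence was left open by Li, Usevich and Comon. We prove that, in exact arithmetic and on specially constructed tensors, this algorithm can simulate any counter machine. It follows that, for every order $d\ge3$, there is a single tensor with real algebraic entries which has three properties. The iterations diverge on an open set of starting points. It is undecidable whether they converge from a given rational starting point. The limit of the cost function cannot be computed from the starting point, even to a certain fixed accuracy. The proof embeds the replicator dynamics of a matrix game in the Jacobi iterations.
\end{abstract}

\begin{keyword}
symmetric tensors; approximate tensor diagonalization; cyclic Jacobi algorithm; global convergence; replicator dynamics; undecidability
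\MSC[2020] 15A69, 65F99, 90C30, 03D35
\end{keyword}
\end{frontmatter}

\section{Introduction}

Symmetric tensors arise in signal processing and data analysis as arrays of moments and cumulants \cite{CJ,KB}. Unlike symmetric matrices, most of them have no orthonormal basis in which they are diagonal, and one looks instead for a basis in which the diagonal is as large as possible. This is the formulation of \emph{Independent Component Analysis} given by Comon \cite{Comon}. His algorithm, known as Jacobi CoM2, runs cyclically through the coordinate planes and applies the best rotation in each of them. For matrices, the cyclic Jacobi method was analyzed by Forsythe and Henrici \cite{FH}.

For tensors, Li, Usevich and Comon \cite{LUC18} proved the global convergence of two modified algorithms. The first chooses the planes by the gradient rule of \cite{IAV}, and converges for all tensors of order three. The second adds a proximal term. Further results for modified algorithms can be found in \cite{LCDU,ULC}. The original algorithm was studied in \cite{LUC19} for order three. It was shown there that, if the iterations have a limit, then no plane rotation improves this limit. Whether they always have a limit, in order three or higher, was left as an open question; see also \cite{ULC}. Powell \cite{Powell} showed that cyclic coordinate search can fail to converge, but his functions are not of the type considered here.

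\textbf{Notation.}
Let $\set{S}^d_n$ be the space of real symmetric tensors of order $d$ and dimension $n$. We identify $\tA\in\set{S}_n^d$ with the form $\tA(\bs x)=\sum\mathcal{A}_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d}$. Let $\SO$ be the special orthogonal group, and $\bs e_i$ the canonical basis vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. For a real vector, $\osc(\bs v)\eqdef\max_iv_i-\min_iv_i$. For a real number, $x_+\eqdef\max(x,0)$. The plane is identified with $\mathbb{C}$, with the inner product $\ip{z}{w}=\re(\bar zw)$. The bracket $[S]$ equals $1$ if the statement $S$ holds, and $0$ otherwise. A sequence \emph{diverges} if it has no limit.

\textbf{Contribution.}
For $\tA\in\set S_n^d$, the diagonalization problem is to maximize
\begin{equation}\label{eq-cost}
f(\bs Q)\eqdef\sum_{i=1}^n\tA(\bs Q\bs e_i)^2,\qquad\bs Q\in\SO .
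\end{equation}
We show that the question of \cite{LUC19} has a negative answer in every order $d\ge3$, and that no effective criterion can separate the convergent runs from the others. More precisely, we construct a single tensor of order $d$, with real algebraic entries, for which the algorithm behaves as follows in exact arithmetic: (i) the iterations diverge on an open set of starting points; (ii) convergence from a given rational starting point is undecidable; (iii) the limit of $f$ along the iterations cannot be computed to a certain fixed accuracy; (iv) the number of rotations needed to come within this accuracy of the limit has no computable bound. In contrast, the global maximum of \eqref{eq-cost} can be computed by quantifier elimination \cite{BPR}. Thus the value reached by the algorithm is harder to predict than the optimum that it is meant to approximate.

The construction joins two objects from \cite{LUC19}. These are the two-dimensional tensors with stationary diagonal ratio $1/3$, for which $f$ is constant, and the three-dimensional pseudo diagonal tensors used there to exhibit saddle points. Copies of the second kind converge linearly and compete for the orientation of copies of the first kind. The orientations in turn change the rates of convergence. We tune this competition so that it follows the replicator dynamics of a prescribed game, and then we design a game which computes.

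Several ideas in this last step have earlier sources. Universal computation by piecewise affine maps is due to \cite{KCG,SS}, and by piecewise constant vector fields to \cite{AMP}. Our clock is a heteroclinic cycle of the type found by May and Leonard \cite{ML}, and the piecewise linear description of such cycles appears in \cite{GH}. Andrade, Frongillo and Piliouras \cite{AFP} proved that exact replicator flows are Turing complete. We need a discrete simulation which tolerates errors that do not tend to zero, and we prove it directly.

\textbf{Organization.}
Section~\ref{sec-main} describes the algorithm and states the main results. In Section~\ref{sec-class}, we define a class of tensors and study one sweep of the algorithm on them. Section~\ref{sec-rep} contains the embedding of replicator dynamics. In Section~\ref{sec-sim}, we simulate counter machines and complete the proof. The calculation for orders $d\ge4$ is given in \ref{app}.

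\section{Cyclic Jacobi algorithm: description and main results}\label{sec-main}

\subsection{The algorithm}
For $i<j$, let $\bs G^{(i,j,\theta)}\eqdef\exp(\theta(\bs e_j\bs e_i^{\sf T}-\bs e_i\bs e_j^{\sf T}))$ be the Givens rotation. The function $\theta\mapsto f(\bs Q\bs G^{(i,j,\theta)})$ has period $\pi/2$.

\begin{algorithm}\label{alg}
{\bf Input:} $\tA\in\set S_n^d$ and $\bs Q_0\in\SO$. {\bf Output:} the sequence $\{\bs Q_k\}$.\\
{\bf For} $k=1,2,\ldots$ do:
\begin{itemize}
\item Take the next pair $(i,j)$ in the periodic list
\[(1,2),(1,3),\ldots,(1,n),(2,3),\ldots,(n-1,n).\]
\item Find $\theta_k\in[-\pi/4,\pi/4]$ that maximizes $h(\theta)\eqdef f(\bs Q_{k-1}\bs G^{(i,j,\theta)})$.
\item Set $\bs Q_k=\bs Q_{k-1}\bs G^{(i,j,\theta_k)}$.
\end{itemize}
\end{algorithm}

One period of the list is called a \emph{sweep}. Ties are resolved by any fixed computable rule. The sequence $f(\bs Q_k)$ is nondecreasing, and we denote its limit by $f_\infty(\bs Q_0)$. Starting from $\bs Q_0$ is the same as starting from the identity, as in \cite{LUC19}, with the tensor $\bs x\mapsto\tA(\bs Q_0\bs x)$.

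\subsection{Main results}

\begin{definition}
A \emph{counter machine} has finitely many counters $N_i\in\{0,1,\ldots\}$ and finitely many states, including an initial state and two final states, {\sf stop} and {\sf escape}. Every state which is not final carries one command of the following two kinds.\\
(i) Increase $N_i$ by one and go to a given state.\\
(ii) If $N_i=0$, go to a given state; otherwise decrease $N_i$ by one and go to another given state.\\
The \emph{input} $\bs N$ is the initial content of the counters.
\end{definition}

\begin{theorem}\label{thm-main}
Let $d\ge3$ and let a counter machine be given. There exist a dimension $n$, a tensor $\tA\in\set S_n^d$ with real algebraic entries, and numbers $f_0$ and $\Delta>0$ with the following property. For every input $\bs N$ there is an open set $\set U_{\bs N}\subseteq\SO$, which contains a rational matrix computable from $\bs N$, such that for every $\bs Q_0\in\set U_{\bs N}$:\\
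(i) if the machine reaches {\sf stop}, then $\{\bs Q_k\}$ converges and $f_\infty(\bs Q_0)=f_0$;\\
(ii) if the machine runs forever, then $\{\bs Q_k\}$ diverges and $f_\infty(\bs Q_0)=f_0$;\\
(iii) if the machine reaches {\sf escape}, then $f_\infty(\bs Q_0)\ge f_0+\Delta$.
\end{theorem}

\begin{corollary}\label{cor-main}
For every $d\ge3$ there exist $n$, $\Delta>0$ and $\tA\in\set S_n^d$ with real algebraic entries such that the following hold.\\
(i) Algorithm~\ref{alg} diverges on a nonempty open set of starting points.\\
(ii) It is undecidable whether it converges from a given rational $\bs Q_0\in\SO$.\\
(iii) No algorithm computes $f_\infty(\bs Q_0)$ within $\Delta/3$ for all rational $\bs Q_0\in\SO$.\\
(iv) No computable function of the rational matrix $\bs Q_0$ bounds the first $k$ such that $f(\bs Q_k)\ge f_\infty(\bs Q_0)-\Delta/3$.
\end{corollary}

\begin{proof}
There is a fixed counter machine for which halting on a given input is undecidable \cite[Ch.~14]{Minsky}. Add a counter which is tested only on halting, and which selects {\sf stop} or {\sf escape}. Theorem~\ref{thm-main} then gives (i), (ii) and (iii). The iterations from a rational $\bs Q_0$ are algebraic and can be computed exactly, so (iv) follows from (iii).
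\end{proof}

\begin{remark}
The dimension in Corollary~\ref{cor-main} is fixed but large, and the tensor is not generic. In cases (i) and (ii) of Theorem~\ref{thm-main}, every accumulation point is stationary, so the divergence concerns the iterations and not the gradient. In case (iii), we make no claim about the convergence of $\{\bs Q_k\}$.
\end{remark}

\section{A class of tensors with a torus of stationary points}\label{sec-class}

\subsection{Definition of the class}
Let $n=5m+3$. The first $3(m+1)$ coordinates are denoted by $x_{ik}$, where $0\le i\le m$ and $k\in\{1,2,3\}$, in lexicographic order. As a subscript, $k$ is read modulo $3$. The coordinates with a given $i$ form \emph{cell} $i$. They are followed by $m$ consecutive pairs, called \emph{rotors}, which we write as $\zeta_a\in\mathbb C$, $1\le a\le m$. A pair of indices is \emph{regular} if it is not a rotor.

\begin{definition}\label{def-class}
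Let $\varepsilon>0$, $b_i\in\RR$ and $g_{iak}\in\mathbb C$. For $d=3$, define
\begin{align*}
\tA(\bs x,\bs\zeta)\eqdef{}&\sum_{i}\Big(\sum_kx_{ik}^3-6b_ix_{i1}x_{i2}x_{i3}\Big)+\varepsilon\sum_a|\zeta_a|^2\re\zeta_a\\
&+6\sum_{i,a,k}\ip{g_{iak}}{\zeta_a}\,x_{i,k+1}x_{i,k+2}.
\end{align*}
For $d\ge4$, the form with these parameters is given by \eqref{eq-high} in \ref{app}.
\end{definition}

Let $\bs\Phi$ be the matrix which fixes the cells and turns rotor $a$ by an angle $\varphi_a$. Its columns in rotor $a$ are $u_{a1}=e^{\ii\varphi_a}$ and $u_{a2}=\ii e^{\ii\varphi_a}$. We put $\psi_a\eqdef4\varphi_a-\pi$. Near these matrices, $\SO$ has the analytic coordinates $(\bs Y,\bs\psi)$ given by
\[
\bs Q=e^{\bs Y}\bs\Phi,
\]
where $\bs Y$ is small and skew-symmetric, and its diagonal block on each rotor is zero. We denote by $\bs Y_i$ the three columns of $\bs Y$ in cell $i$, and name the entries of $\bs Y$ as follows:
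\begin{itemize}
\item $\xi_{ik}$ is the entry in row $(i,k+2)$ and column $(i,k+1)$;
\item $w_{iak}\in\mathbb C$ is the component of $\bs Y\bs e_{ik}$ in rotor $a$;
\item $\bs V_{ij}$ is the block between two cells, and $\bs Z_{ab}$ is the block between two rotors.
\end{itemize}

\subsection{Quadratic model of the cost function}
The next lemma contains all that we use about the form $\tA$.

\begin{lemma}\label{lem-model}
Let $d\ge3$, let $\varepsilon$ be small, and let $\|\bs\psi\|_\infty\le\psi_*$, where $\psi_*>0$ is a small constant depending only on $d$.\\
(i) We have $f(e^{\bs Y}\bs\Phi)=f_0+\frac d3E(\bs Y,\bs\psi)+O(\|\bs Y\|^3)$, where $f_0$ is constant and
\begin{align*}
E={}&\sum_iE_i-6\sum_{i<j}\|\bs V_{ij}\|^2-\sum_{a<b}E_{ab},\\
E_i={}&\sum_k\big(12b_i\xi_{i,k+1}\xi_{i,k+2}-6\xi_{ik}^2\big)+12\sum_{a,k}\xi_{ik}\ip{g_{iak}}{w_{ia,k+1}-w_{ia,k+2}}\\
&-\sum_{a,k}\big(3|w_{iak}|^2+\varepsilon^2\ip{w_{iak}}{\Gamma(\psi_a)w_{iak}}\big)+\sum_aK_{ia}.
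\end{align*}
Here $\Gamma(\psi)w=\Gamma_0w-\frac12e^{\ii\psi}\bar w$, with a real diagonal $2\times2$ matrix $\Gamma_0$ depending only on $d$. The term $K_{ia}$ is a quadratic form in $(w_{iak})_k$, whose coefficients are linear in $(g_{iak})_k$ and affine in $(\cos\psi_a,\sin\psi_a)$. The term $E_{ab}$ is a quadratic form in $\bs Z_{ab}$ depending on $\psi_a,\psi_b$. This expansion is valid for all $\bs\psi$.\\
(ii) At $\bs Y=0$, the function $h$ of a regular pair has $\theta=0$ as its only maximizer in $[-\pi/4,\pi/4]$, and $h''(0)<0$.\\
(iii) If $\bs Y_i=0$, then $h'(0)=0$ for every pair which meets cell $i$.\\
(iv) Write $\bs Z_{ab}$ in the bases $(u_{a1},u_{a2})$ and $(u_{b1},u_{b2})$. Minimizing $E_{ab}$ successively in the four entries multiplies $\|\bs Z_{ab}\|$ by at most $3/4$.
\end{lemma}

\begin{proof}
We treat $d=3$ here, and $d\ge4$ in \ref{app}.

(i) Let $B_{ik}$ be the coefficient of $x_{ik}^1$ in $\tA$, that is,
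\begin{equation}\label{eq-B}
B_{ik}=-6b_ix_{i,k+1}x_{i,k+2}+6\sum_a\big(\ip{g_{ia,k+2}}{\zeta_a}x_{i,k+1}+\ip{g_{ia,k+1}}{\zeta_a}x_{i,k+2}\big).
\end{equation}
Up to terms of third order, column $(i,k)$ contributes
\begin{equation}\label{eq-cellcol}
1-3\|\bs Y\bs e_{ik}\|^2+2B_{ik}(\bs Y\bs e_{ik})
\end{equation}
to $f$. The coordinates $(i,k+1)$ and $(i,k+2)$ of $\bs Y\bs e_{ik}$ are $\xi_{i,k+2}$ and $-\xi_{i,k+1}$. Let $\bs v_a$ be the first canonical vector of rotor $a$. Since $\bs Yu_{ap}$ is orthogonal to this rotor, its two columns contribute
\begin{equation}\label{eq-rotcol}
\varepsilon^2\Big(1-\|\bs Y\bs v_a\|^2-2\sum_{p=1}^2(\re u_{ap})^2\|\bs Yu_{ap}\|^2\Big)+\sum_iK_{ia},
\end{equation}
where $K_{ia}=12\varepsilon\sum_{p,k}(\re u_{ap})\ip{g_{iak}}{u_{ap}}\ip{w_{ia,k+1}}{u_{ap}}\ip{w_{ia,k+2}}{u_{ap}}$. The sum of a quartic form over $u_{a1},u_{a2}$ is affine in $(\cos4\varphi_a,\sin4\varphi_a)$, so $K_{ia}$ is as stated. Finally,
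\begin{equation}\label{eq-trig}
2\sum_p(\re u_{ap})^2\ip{u_{ap}}{w}^2=|w|^2+\tfrac12\re(w^2)-\tfrac12\ip{e^{\ii\psi_a}}{w^2}.
\end{equation}
Adding \eqref{eq-cellcol} and \eqref{eq-rotcol} over all columns gives (i).

(ii) On the plane of a regular pair, $\tA$ is $\alpha x^d+\alpha'y^d$ with $\alpha\alpha'\ne0$. By the triangle inequality, the two columns contribute at most $(\alpha^2+\alpha'^2)(|\cos\theta|^d+|\sin\theta|^d)^2$, with equality at $\theta=0$.

(iii) If $\bs Y_i=0$, the columns of $\bs Q$ in cell $i$ are the $\bs e_{ik}$, and the other columns are orthogonal to them. The restriction of $\tA$ to the plane of the pair then contains neither $x^{d-1}y$ nor $xy^{d-1}$.

(iv) By \eqref{eq-rotcol}, at $\bs\psi=0$ each entry is replaced by a signed sum of two other entries divided by $6$. After the four updates, all entries are at most $\|\bs Z_{ab}\|/3$ in modulus. So the factor is at most $2/3$ at $\bs\psi=0$, and at most $3/4$ nearby.
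\end{proof}

A rotation of rotor $a$ changes $\psi_a$ and leaves $\bs Y$ unchanged. For a regular pair $(i,j)$, put $\bs B=\bs\Phi(\bs e_j\bs e_i^{\sf T}-\bs e_i\bs e_j^{\sf T})\bs\Phi^{\sf T}$, and let $L\bs Y$ be the maximizer of $E(\cdot,\bs\psi)$ on the line $\bs Y+\RR\bs B$. We write $O_*$ when the implied constant may depend on the whole tensor.

\begin{lemma}\label{lem-step}
For small $\bs Y$, the step of Algorithm~\ref{alg} at a regular pair gives
\[
\bs Y'=L\bs Y+O_*(\|\bs Y\|^2),\qquad\bs\psi'=\bs\psi+O_*(\|\bs Y\|^2),
\]
and $\bs Y_i'=(L\bs Y)_i+O_*(\|\bs Y_i\|\|\bs Y\|)$ for every cell $i$. The increase of $f$ is at least a positive constant times $\|\bs Y'-\bs Y\|^2$.
\end{lemma}

\begin{proof}
The rotated matrix is $e^{\bs Y}e^{\theta\bs B}\bs\Phi$. Its coordinates are $(\bs Y+\theta\bs B,\bs\psi)$ up to $O(|\theta|\|\bs Y\|)$. By Lemma~\ref{lem-model}~(ii) and the implicit function theorem, the optimal angle is the only critical point of $h$ near $0$. It is analytic in $(\bs Y,\bs\psi)$ and vanishes at $\bs Y=0$. This gives the first two estimates, and the last statement follows from $h''<0$.

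By Lemma~\ref{lem-model}~(iii), $\bs Y_i=0$ implies $\bs Y'_i=0$, and hence also $(L\bs Y)_i=0$. Thus $\bs Y_i'-(L\bs Y)_i$ vanishes on the subspace $\{\bs Y_i=0\}$. Its derivative in $\bs Y$ is $O_*(\|\bs Y\|)$, which gives the third estimate.
\end{proof}

The third estimate is relative. It allows us to follow a cell even when it is exponentially smaller than the others.

\subsection{Linear dynamics of one cell}
Fix $\sigma\in(0,\psi_*/4)$ such that $e^{\ii\sigma/2}$ is algebraic. Put $\sigma_{ia}=\sigma$ if $a=i$ or $(i,a)=(0,m)$, and $\sigma_{ia}=0$ otherwise. Let $z_{ia}=e^{\ii\sigma_{ia}/2}$. From now on we take
\begin{equation}\label{eq-param}
b_i=\frac{r_i^2}{1+r_i},\qquad g_{iak}=\delta_i\big([k=3]\,z_{ia}+\ii M_{ia}r_i^{k-3}\big),\quad k=1,2,3.
\end{equation}
Here $r_i\in[1-\varepsilon,1]$, $\delta_i>0$, and the $M_{ia}$ are real, with $M_{ia}=0$ whenever $\sigma_{ia}\ne0$.

The \emph{linear sweep} is the composition, with $\bs\psi$ fixed, of the maps $L$ over the pairs which meet a cell. These pairs come first in the list. The linear sweep annihilates every $\bs V_{ij}$, and acts separately on the variables $(\xi_{ik},w_{iak})$ of each cell. In the rest of this subsection, we drop the index $i$.

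\begin{definition}
Let $\lambda(\bs\xi)\eqdef\xi_1+r\xi_2/(1+r)$, $\bs\xi^*\eqdef(r^2,r,1)$ and $\lambda^*\eqdef\lambda(\bs\xi^*)$. The \emph{amplitude} of the cell is $c\eqdef\lambda(\bs\xi)/\lambda^*$. If $c>0$, its \emph{shape} is $X=(\bs y,\bs\omega)$, where
\[
\bs y\eqdef\frac{\bs\xi-c\,\bs\xi^*}{\delta c}\in\ker\lambda,\qquad\omega_{ak}\eqdef\frac{w_{ak}}{\delta c}.
\]
We denote by $\set K$ the compact convex set of shapes such that, for all $a$,
\[
\|\bs y\|_\infty\le1,\quad|\omega_{a1}-2z_a|\le\varepsilon,\quad|\omega_{a1}+\omega_{a2}|\le\sqrt\delta,\quad|\omega_{a3}|\le\sqrt\delta.
\]
\end{definition}

In the next lemma, the constants in $O(\cdot)$ depend only on $d$ and $m$.

\begin{lemma}\label{lem-cell}
Let $\varepsilon$ be small, let $|M_a|\le\bar M$, and let $\delta$ be small in terms of $d,m,\varepsilon,\bar M$. Let $X\in\set K$ and $\|\bs\psi\|_\infty\le\psi_*$. The linear sweep multiplies the amplitude by a number $\mu(X)$, and replaces the shape by a point $\Pi(X,\bs\psi)$ in the interior of $\set K$. Moreover, the following hold.\\
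(i) $\|\Pi(X,\bs\psi)-\Pi(\tilde X,\tilde{\bs\psi})\|_\infty\le\frac13\|X-\tilde X\|_\infty+O(\varepsilon^2)\|\bs\psi-\tilde{\bs\psi}\|_\infty$.\\
(ii) We have $\mu(X)\to r^3$ uniformly as $\delta\to0$, and
\begin{equation}\label{eq-mu}
\mu(\Pi(X,\bs\psi))=\nu+\kappa\Big(\sum_a\big(2\cos(\psi_a-\sigma_a)-2+\beta M_a\sin\psi_a\big)+O(\varepsilon)(1+|\beta|\bar M)\Big),
\end{equation}
where $\beta=2r^2-1-r^{-2}$, $\kappa=\delta^2\varepsilon^2/(3\lambda^*)$ and $\nu=r^3+\delta^2(4mr^2+O(\varepsilon^2))/\lambda^*$. The number $\nu$ is continuous in $r$, and is the same for all cells with the same $r$ and $\delta$.\\
(iii) The part of $E_i$ which depends on $\psi_a$ is $\frac12\varepsilon^2\delta^2c^2\ip{e^{\ii\psi_a}}{H_a(X)}$, where $H_a(X)=8e^{\ii\sigma_a}+O(\varepsilon)$, and $H_a$ has Lipschitz constant $O(1)$ on $\set K$.
\end{lemma}

\begin{proof}
We write $o(1)$ for terms which tend to zero with $\delta$, uniformly in $r,X,\bs\psi$ and the $M_a$. The variables are updated in the order $\xi_3,\xi_2,(w_{a1})_a,\xi_1,(w_{a2})_a,(w_{a3})_a$. The update of $\xi_k$ is
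\[
\xi_k\leftarrow b(\xi_{k+1}+\xi_{k+2})+F_k,\qquad F_k=\sum_a\ip{g_{ak}}{w_{a,k+1}-w_{a,k+2}}.
\]
Since $F_1$ does not contain $w_{a1}$, every $F_k$ uses the old values of the $w$'s. Denote the successive values $\xi_2,\xi_1,\xi_3',\xi_2',\xi_1'$ by $x_0,\ldots,x_4$, and put $s=r/(1+r)\le1/2$. As $b=r-s=rs$, the three updates read
\[
x_{j+1}+sx_j=r(x_j+sx_{j-1})+F_{4-j},\qquad j=1,2,3.
\]
Hence $\lambda(\bs\xi')=r^3\lambda(\bs\xi)+r^2F_3+rF_2+F_1$. By \eqref{eq-param}, we get on $\set K$ that
\begin{equation}\label{eq-mu0}
\mu(X)=r^3+\frac{\delta^2}{\lambda^*}\Big(\sum_a\big(2r^2\ip{z_a}{\omega_{a1}}+\beta M_a\im\omega_{a1}\big)+o(1)\Big).
\end{equation}
Without the terms $F_k$, the same recurrence multiplies $\bs\xi^*$ by $r^3$, and has norm at most $s^2\le1/4$ on $\ker\lambda$. Each $F_k$ has the factor $\delta^2c$. So $\bs y'$ is analytic in $\delta$, and at $\delta=0$ it is a linear function of $\bs y$ of norm at most $1/(4r^3)<0.3$.

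Next, $w_{ak}$ is updated by maximizing
\[
12\ip{\xi'_{k+2}g_{a,k+2}-\xi'_{k+1}g_{a,k+1}}{w}-3|w|^2-\varepsilon^2\ip{w}{\Gamma(\psi_a)w}+K_a
\]
first along $u_{a1}$ and then along $u_{a2}$. Note that $\xi_k^*g_{ak}=\delta([k=3]z_a+\ii M_a)$, so that $M_a$ cancels in the leading part of the first term. Therefore $\omega'_{ak}$ is also analytic in $\delta$. At $\delta=0$, its components in the basis $(u_{a1},u_{a2})$ are given by
\begin{align*}
(3+\varepsilon^2\Gamma_{11})\,\omega'^{(1)}_{ak}&=6t_kz_a^{(1)}-\varepsilon^2\Gamma_{12}\,r^{-3}\omega^{(2)}_{ak},\\
(3+\varepsilon^2\Gamma_{22})\,\omega'^{(2)}_{ak}&=6t_kz_a^{(2)}-\varepsilon^2\Gamma_{12}\,\omega'^{(1)}_{ak},
\end{align*}
where $(t_1,t_2,t_3)=(1,-1,0)$. Thus $\omega'_{ak}-2t_kz_a$ is $O(\varepsilon^2)$, and so are its derivatives in $\bs\omega$ and $\bs\psi$. The quantities $\omega_{a1}+\omega_{a2}$ and $\omega_{a3}$ are transformed by a linear map of norm $O(\varepsilon^2)$. For $\delta>0$, the map $\Pi$ differs from its value at $\delta=0$ by at most a constant times $\delta$ in $C^1$. This proves (i) and the inclusion in the interior of $\set K$.

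Since $r^{-3}\omega_{a1}=2z_a+O(\varepsilon)$, the same equations give
\[
\omega_{a1}'=2z_a-\tfrac23\varepsilon^2\Gamma_0z_a+\tfrac13\varepsilon^2e^{\ii\psi_a}\bar z_a+O(\varepsilon^3).
\]
We substitute this in \eqref{eq-mu0}. If $M_a\ne0$, then $z_a=1$, and the first two terms are real. The sum $\sum_a\ip{z_a}{\Gamma_0z_a}$ is the same for all cells, because exactly one $\sigma_a$ is nonzero. This gives (ii). Finally, Lemma~\ref{lem-model}~(i) gives (iii), with a quadratic form $H_a$ whose coefficients differ by $o(1)$ from those of $\sum_k\omega_{ak}^2$.
\end{proof}

\begin{remark}
At leading order, $M_a$ determines the effect of rotor $a$ on the cell, but not the effect of the cell on the rotor. This one-way coupling comes from the order of the updates: we have $\beta=(2r^2+1)(r^2-1)/r^2\ne0$ for $r<1$.
\end{remark}

\subsection{One sweep of the algorithm}
Assume that Lemma~\ref{lem-cell} applies to every cell, that $\varepsilon$ is small compared to $\sigma$, and that the $\delta_i$ are so small that $\mu_i=1+O(\varepsilon)$. Define
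\[
\bar c\eqdef\max_ic_i,\qquad p_i\eqdef\frac{\delta_i^2c_i^2}{\sum_{j=0}^m\delta_j^2c_j^2},\qquad\hat{\bs p}\eqdef(p_1,\ldots,p_{m-1},p_m+p_0),
\]
and $\chi(p)\eqdef\arg(1-p+pe^{\ii\sigma})$. Let $\Omega\subseteq\SO$ be the open set where
\begin{gather*}
\|\bs\psi\|_\infty<2\sigma,\qquad0<c_i<c_*,\qquad X_i\in\operatorname{int}\set K_i,\\
\|\bs V_{ij}\|<\min(c_i,c_j),\qquad\|\bs Z_{ab}\|<\bar c^{\,3/2}.
\end{gather*}

\begin{lemma}\label{lem-sweep}
Let $c_*>0$ be small enough. One sweep of Algorithm~\ref{alg} from a point of $\Omega$ preserves all the above conditions, except possibly $c_i<c_*$. It gives
\begin{gather}
c_i'/c_i=\mu_i(X_i)+O_*(\bar c),\qquad X_i'=\Pi_i(X_i,\bs\psi)+O_*(\bar c),\label{eq-true}\\
\psi_a'=\arg\sum_{i=0}^mp_i'H_{ia}(X_i')+O_*(\bar c)=\chi(\hat p_a')+O(\varepsilon).\label{eq-psi}
\end{gather}
\end{lemma}

\begin{proof}
On $\Omega$, we have $\|\bs Y_i\|=O_*(c_i)$ and $\|\bs Y\|=O_*(\bar c)$. By Lemma~\ref{lem-step}, the pairs which meet a cell act on $\bs Y_i$ as the linear sweep, up to $O_*(c_i\bar c)$. As long as $\|\bs\psi\|_\infty\le\psi_*$, the later pairs change $\bs Y_i$ by $O_*(c_i\bar c)$, and keep $\bs Z_{ab}=O_*(\bar c^{\,3/2})$. This gives \eqref{eq-true} and $\|\bs V_{ij}'\|=O_*(\bar c\min(c_i,c_j))$.

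When rotor $a$ is updated, the function to be maximized is a constant plus
\[
\frac{d\,\varepsilon^2}{6}\Big\langle e^{\ii\psi_a},\sum_i\delta_i^2c_i'^2H_{ia}(X_i')\Big\rangle+O_*(\bar c^{\,3}),
\]
where the remainder is estimated in $C^2$ over a full period. The sum has modulus at least a constant times $\bar c^{\,2}$. So the maximizer is unique modulo the period, and satisfies \eqref{eq-psi}. In particular $|\psi_a'|<2\sigma$. By induction along the sweep, the condition $\|\bs\psi\|_\infty\le\psi_*$ is never violated.

The four pairs between rotors $a<b$ are treated after rotor $a$ and before rotor $b$. Lemma~\ref{lem-model}~(iv) gives $\|\bs Z_{ab}'\|\le\frac34\bar c^{\,3/2}+O_*(\bar c^{\,2})<(0.9\,\bar c)^{3/2}$, and we have $\bar c'\ge0.9\,\bar c$.
\end{proof}

\section{Replicator dynamics in the Jacobi iterations}\label{sec-rep}

\subsection{Replicator sequences}
In logarithmic coordinates, the replicator equation of a payoff matrix $\bs R$ is $\dot{\bs\ell}=\bs R\bs q$, where $q_i=e^{\ell_i}/\sum_je^{\ell_j}$. We use a discrete version with errors. The errors are small everywhere, and they fade while $\bs q$ approaches a vertex of the simplex.

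\begin{definition}\label{def-rep}
Let $\bs R\in\RR^{m\times m}$, $\gamma,\eta,C>0$ and $0<\vartheta<1$. A sequence $\bs\ell(t)\in\RR^m$, $t\ge0$, is a \emph{replicator sequence} with these parameters if, for all $t$ and $j$,
\begin{align}
\osc\big(\bs\ell(t+1)-\bs\ell(t)-\eta\bs R\bs q(t)\big)&\le\gamma\eta,\label{eq-R1}\\
\osc\big(\bs\ell(t+1)-\bs\ell(t)-\eta\bs R\bs e_j\big)&\le C\Big(\vartheta^t+\sum_{s=0}^t\vartheta^{t-s}\big(1-q_j(s)\big)\Big).\label{eq-R2}
\end{align}
We say that $\bs R$ is \emph{admissible} if $m\ge2$, its entries are integers, its diagonal is zero, and $R_{im}<0$ for all $i<m$.
\end{definition}

\subsection{The embedding}

\begin{theorem}\label{thm-embed}
Let $d\ge3$, let $\bs R$ be admissible, and let $\gamma>0$. There exist $\tA\in\set S_{5m+3}^d$ with real algebraic entries, and numbers $\eta,C,\vartheta,f_0$ and $\Delta>0$, with the following property. For every $\bs\ell^0\in\QQ^m$ there is an open set of starting points, which contains a rational matrix computable from $\bs\ell^0$. To every $\bs Q_0$ in this set corresponds a replicator sequence with $\osc(\bs\ell(0)-\bs\ell^0)\le1$ such that the following hold.\\
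(i) Suppose that $q_m(t)\le1/2$ for all $t$. Then $f_\infty(\bs Q_0)=f_0$. Moreover, $\{\bs Q_k\}$ converges if $\bs q(t)$ converges to a vertex, and diverges if two different vertices are accumulation points of $\bs q(t)$.\\
(ii) If $q_m(t)\to1$, then $f_\infty(\bs Q_0)\ge f_0+\Delta$.
\end{theorem}

\begin{proof}
We may assume that $\gamma\le1/4$. The constants in $O(\cdot)$ may now depend on $\bs R$. Choose $\tau\in(0,1/4)$ such that every probability vector $\hat{\bs p}$ with $\hat p_m\ge1-2\tau$ satisfies
\begin{equation}\label{eq-tau}
(\bs R\hat{\bs p})_m-(\bs R\hat{\bs p})_i\ge1/2\qquad\text{for all }i<m.
\end{equation}

\noindent\textbf{Step 1. The parameters.}
Let $\set B$ be the cube of matrices $\bs R'$ with zero diagonal and $\|\bs R'-\bs R\|_\infty\le\gamma/8$. Cells $1,\ldots,m$ have common parameters $r<1$ and $\delta$, and
\[
M_{ia}=R'_{ia}/(\beta\sin\sigma),\qquad\bs R'\in\set B.
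\]
Cell $0$ has parameters $r_0,\delta_0$ and $M_{0a}=0$. We choose $\sigma,\varepsilon,\delta_0,r_0,r,\delta$ in this order, the last five being rational, and we choose $\bs R'$ in Step~2.

Consider the multipliers \eqref{eq-mu} when
\begin{equation}\label{eq-near}
\psi_a=\chi(\hat p_a)+O(\varepsilon)\quad\text{for all }a
\end{equation}
and some probability vector $\hat{\bs p}$. Since $\sin\chi(p)/\sin\sigma=p+O(\sigma^2)$, we have
\begin{align*}
\mu_i&=\nu+\kappa\big((\bs R'\hat{\bs p})_i+O(\sigma^2+\varepsilon/\sigma)\big),\qquad1\le i\le m,\\
\mu_0&=\nu_0-\kappa_0\big(\Theta(\hat{\bs p})+O(\varepsilon)\big),\qquad\Theta(\hat{\bs p})\eqdef\sum_a\big(2-2\cos(\chi(\hat p_a)-\sigma_{0a})\big).
\end{align*}
The function $\Theta\ge0$ vanishes only at $\bs e_m$. Let $\Theta_*>0$ be its minimum on $\{\hat p_m\le1-\tau\}$. Take $\sigma$ and then $\varepsilon$ so small that the two error terms are at most $\gamma/32$ and $\Theta_*/8$, respectively.

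For small $\delta_0$, the number $\nu_0-\kappa_0\Theta_*/2$ is less than $1$ at $r_0=1-\varepsilon$, and greater than $1$ at $r_0=1$. Hence we can choose $r_0$ such that $3\varrho<\nu_0-1<5\varrho$, where $\varrho\eqdef\kappa_0\Theta_*/8$. Then, for some $\tau'>0$,
\begin{equation}\label{eq-esc}
\mu_0<1-2\varrho\ \text{ if }\hat p_m\le1-\tau,\qquad\mu_0>1+\varrho\ \text{ if }\hat p_m\ge1-\tau'.
\end{equation}
Next, choose $r\in[1-\varepsilon,1)$ with $r^3>1-\varrho$, and $\delta$ so small that
\begin{equation}\label{eq-decay}
1-\varrho<\mu_i<1\quad\text{on }\set K_i,\qquad1\le i\le m.
\end{equation}
Choose $\eta>0$ such that $e^{\eta/2}$ is rational and $\eta\nu/(2\kappa)$ is sufficiently close to $1$. If $\delta$ is small enough, then \eqref{eq-near} implies, for all $\bs R'\in\set B$,
\begin{equation}\label{eq-log}
\big|2\log\mu_i-2\log\nu-\eta(\bs R'\hat{\bs p})_i\big|\le\gamma\eta/16,\qquad1\le i\le m.
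\end{equation}

\noindent\textbf{Step 2. Exact rates at the vertices.}
For $1\le j\le m$, define a map $T_j$ of $\set K_1\times\cdots\times\set K_m$ into itself by
\[
T_j(X)_i\eqdef\Pi_i\big(X_i,(\arg H_{ja}(X_j))_a\big).
\]
By Lemma~\ref{lem-cell}, it is a contraction with ratio $1/2$. Its fixed point $X^{(j)}$ depends continuously on $\bs R'$. Put
\[
F_{ij}(\bs R')\eqdef\frac2\eta\log\frac{\mu_i(X_i^{(j)})}{\mu_j(X_j^{(j)})}.
\]
At the fixed point, \eqref{eq-near} holds with $\hat{\bs p}=\bs e_j$. So \eqref{eq-log} gives $\|\bs F(\bs R')-\bs R'\|_\infty\le\gamma/8$. The map $\bs R'\mapsto\bs R+\bs R'-\bs F(\bs R')$ therefore sends $\set B$ into itself, and Brouwer's theorem gives $\bs R'\in\set B$ with $\bs F(\bs R')=\bs R$.

This equation says that $\mu_i(X^{(j)}_i)=(e^{\eta/2})^{R_{ij}}\mu_j(X_j^{(j)})$ for all $i,j$. Its solutions in $\set B$ form a nonempty semialgebraic set defined over the real algebraic numbers. By the Tarski--Seidenberg principle \cite{BPR}, there is an algebraic solution. We fix it, and the tensor $\tA$ is now defined.

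\noindent\textbf{Step 3. The starting points.}
We take the points of $\Omega$ at which
\[
\bar c<c_{**},\qquad p_0<p_*/2,\qquad\osc\big((2\log c_i)_{i=1}^m-\bs\ell^0\big)<1/2.
\]
Here $p_*\le\tau$, $c_*$ and then $c_{**}$ are small rational constants independent of $\bs\ell^0$. This set is open and nonempty, and it is described by strict inequalities between computable continuous functions. Rational matrices are dense in $\SO$, so one of its rational points can be found by enumeration.

Let time $t$ denote the end of sweep number $t+2$, and put $\ell_i(t)=2\log c_i(t)$ for $1\le i\le m$. All multipliers are $1+O(\varepsilon)$. So $\osc(\bs\ell(0)-\bs\ell^0)\le1$, $p_0(0)<p_*$, $\bar c(0)<2c_{**}$, and $\hat{\bs p}$ changes by $O(\varepsilon)$ in a sweep. As long as the iterations stay in $\Omega$, \eqref{eq-psi} shows that $\bs\psi(t-1)$ satisfies \eqref{eq-near} with $\hat{\bs p}=\hat{\bs p}(t)$, for $t\ge0$. The strict inequalities \eqref{eq-esc} and \eqref{eq-decay} hold on compact sets. By \eqref{eq-true}, for small $c_*$ they also hold for the true ratios $c_i(t+1)/c_i(t)$. In the same way, \eqref{eq-log} gives
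\begin{equation}\label{eq-hat}
\osc\big(\bs\ell(t+1)-\bs\ell(t)-\eta\bs R\hat{\bs p}(t)\big)\le\gamma\eta/2.
\end{equation}
Note that $\hat{\bs p}=(1-p_0)\bs q+p_0\bs e_m$.

\noindent\textbf{Step 4. The replicator sequence.}
Let $t_*\le\infty$ be the first time at which $q_m\ge1-2\tau$. If $t<t_*$ and $p_0(t)<p_*$, then $\hat p_m(t)\le1-\tau$. By \eqref{eq-esc} and \eqref{eq-decay}, all amplitudes then decrease, and $c_0$ decreases faster than the others. By induction, up to time $t_*$ the iterations stay in $\Omega$, we have $p_0<p_*$, and
\[
\bar c(t)+p_0(t)=O_*(\vartheta^t)
\]
for a fixed $\vartheta\in(1/2,1)$. For small $p_*$, \eqref{eq-hat} gives \eqref{eq-R1} when $t<t_*$. By Lemma~\ref{lem-sweep}, for every $j$,
\[
X(t+1)=T_j(X(t))+O_*\big(1-q_j(t)+\vartheta^t\big).
\]
Since $T_j$ is a contraction, we obtain
\begin{equation}\label{eq-shape}
\|X(t)-X^{(j)}\|_\infty=O_*\Big(\vartheta^t+\sum_{s=0}^t\vartheta^{t-s}\big(1-q_j(s)\big)\Big).
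\end{equation}
Together with \eqref{eq-true} and $\bs F(\bs R')=\bs R$, this gives \eqref{eq-R2} when $t<t_*$. The sequence in the statement is $\bs\ell(t)$ for $t\le t_*$. If $t_*<\infty$, it is continued by the exact recursion $\bs\ell\leftarrow\bs\ell+\eta\bs R\bs q$, which satisfies \eqref{eq-R1} and \eqref{eq-R2} for large $C$.

In case (i) we have $t_*=\infty$. So $\bs Y\to0$ and $f_\infty=f_0$. If $\bs q(t)\to\bs e_j$, then $\bs\psi(t)$ converges by \eqref{eq-shape} and \eqref{eq-psi}. Inside a sweep, each $\psi_a$ is within $O_*(\bar c^{\,2})$ of its initial or final value, so the whole sequence $\{\bs Q_k\}$ converges. If $\bs e_j$ and another vertex are accumulation points, then by \eqref{eq-psi} $\psi_j(t)$ is infinitely often $\sigma+O(\varepsilon)$ and infinitely often $O(\varepsilon)$. Hence $\{\bs Q_k\}$ diverges.

\noindent\textbf{Step 5. The escape.}
In case (ii) we have $t_*<\infty$, and we follow the true iterations after this time. While they stay in $\Omega$, it follows by induction from $\hat p_m\ge q_m$, \eqref{eq-tau} and \eqref{eq-hat} that each $\ell_m-\ell_i$, $i<m$, increases by at least $\eta/4$ per sweep. So $\hat p_m\ge1-\tau'$ from time $t_*+t_1$ on, where $t_1$ is a constant. We have $\bar c(t_*)<2c_{**}$ and the multipliers are less than $2$. Hence, for small $c_{**}$, the iterations are still in $\Omega$ at time $t_*+t_1$.

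From then on, $c_0$ is multiplied by more than $1+\varrho$ in each sweep, and the other amplitudes decrease. In the sweep during which $c_0$ reaches $c_*$, it increases by at least $\varrho c_*/2$. Now $c_0$ is a linear function of $\bs Y$, and only regular pairs change $\bs Y$. By Lemma~\ref{lem-step}, this sweep increases $f$ by at least $2\Delta$, where $\Delta>0$ does not depend on $c_{**}$. Finally, take $c_{**}$ so small that $f(\bs Q_0)\ge f_0-\Delta$. Since $f$ never decreases, $f_\infty(\bs Q_0)\ge f_0+\Delta$.
\end{proof}

\section{Simulation of counter machines}\label{sec-sim}

\subsection{Piecewise linear programs}

\begin{definition}
An \emph{instruction} is a map $I(\bs x)=\bs x+(l(\bs x))_+\bs w$ on a vector $\bs x$ of real \emph{registers}, where the linear form $l$ and the vector $\bs w$ are rational, and $l(\bs w)>-1$. A \emph{program} is a periodic sequence of instructions $I_k=(l_k,\bs w_k)$, $k\ge0$. One period is called a \emph{round}.
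\end{definition}

\begin{lemma}\label{lem-prog}
For every counter machine there is a program whose rounds begin with two \emph{tests}, one for each final state. A test is an instruction with $\bs w=0$. For every fixed $K>0$, one can compute from the input a rational vector $\bs x_0$ with the following property. Suppose that
\[
\|\bs x_{k+1}-I_k(\bs x_k)\|\le K(k+1)\quad\text{for all }k<k_0,
\]
that $I_{k_0}$ is a test in round $\rho\ge0$, and that the machine makes at least $\rho$ steps. Then $l_{k_0}(\bs x_{k_0})\ge K(k_0+1)$ if the machine is in the tested state after $\rho$ steps, and $l_{k_0}(\bs x_{k_0})\le-K(k_0+1)$ otherwise.
\end{lemma}

\begin{proof}
A command of the first kind has one \emph{transition}, and a command of the second kind has two. We use a register $u$, a register $y_i$ for each counter, $v_s$ for each state, and $h_e$ for each transition. They \emph{encode} a configuration if $u>0$ and
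\[
|4^{N_i}y_i-u|\le u/10,\qquad\big|v_s-[s\text{ is the current state}]\,u\big|\le u/10,\qquad|h_e|\le2u.
\]
The test for a final state $s$ has $l=2v_s-u$. Note that a register can be multiplied by any positive rational number with two instructions, one for each sign. After the tests, a round consists of four parts.

(a) For each transition $e$, divide $h_e$ by $100$, and then add $(L_e)_+-(L_e-u)_+$ to it. If $e$ leaves the state $s$ and concerns the counter $i$, then $L_e$ is
\[
10v_s-5u,\qquad10(v_s+y_i)-16u,\qquad10(v_s-y_i)-4u
\]
for an increase, a zero branch and a decrease, respectively. On an encoding, $L_e\ge u$ for the transition that the machine takes, and $L_e\le0$ for the others. So now $|h_e-[e\text{ is taken}]\,u|\le u/50$.

(b) Divide each $v_s$ by $100$. Then add $(2h_e-u/2)_+-(2h_e-3u/2)_+$ to it for each transition $e$ which enters $s$. Now $|v_s-[s\text{ is the next state}]\,u|\le u/50$.

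(c) For each transition $e$ which changes $N_i$, perform
\[
y_i\leftarrow y_i-4(u-2h_e)_+,\qquad y_i\leftarrow y_i+\omega_e(y_i)_+,\qquad y_i\leftarrow y_i+4(u-2h_e)_+,
\]
with $\omega_e=-3/4$ for an increase and $\omega_e=3$ for a decrease. If $e$ is taken, $y_i$ is multiplied by $1/4$ or $4$. Otherwise $y_i$ is negative at the middle instruction, and its value is restored.

(d) Multiply all registers by $8$.

Thus an exact round gives an encoding of the next configuration, with room to spare in the conditions on $v_s$ and $h_e$. It preserves the ratios $4^{N_i}y_i/u$, and at least doubles $u$ and the $y_i$. Instructions are Lipschitz maps, so the errors in round $\rho$ change its result by at most $K'(\rho+1)$, for a constant $K'$.

Start from the exact encoding with $h_e=0$ and $\min_iy_i=B$. If $B$ is a large constant, we get by induction that $u,y_i\ge(3/2)^\rho B$ at the beginning of round $\rho$, and that the ratios change by $O((\rho+1)(2/3)^\rho/B)$ in that round. These changes add up to less than $1/10$, so the encoding remains correct. On an encoding, a test has the required sign and modulus at least $0.8u$. For large $B$, this dominates both $K(k_0+1)$ and the error between the two tests.
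\end{proof}

\subsection{A game which runs a program}
Let $J\ge4$ be the period of the program in Lemma~\ref{lem-prog}. We take $m=2J$. The entries of $\bs\ell$ are called \emph{clocks} $s_k$ and \emph{probes} $\tilde s_k$, with $k$ read modulo $J$. The \emph{offsets} are
\[
o_k\eqdef\tilde s_k-(s_k+s_{k+1})/2.
\]
A vector is determined by its clocks and offsets. The clocks will take the lead in turn. A probe with a positive offset will lead between $s_k$ and $s_{k+1}$, for a time proportional to the offset, and this will execute $I_k$. Put
\[
\Lambda\eqdef2+\max_{j,k}|l_j(\bs w_k)|,\qquad\alpha_k\eqdef\frac{1+l_k(\bs w_k)}{2+l_k(\bs w_k)}\in(0,1),\qquad\gamma\eqdef\frac18\min_k\{\alpha_k,1-\alpha_k\}.
\]

\begin{definition}\label{def-game}
The matrix $\bs R$ has the following columns.\\
(i) The column $\bs C_k$ of the clock $s_k$ has $s_{k-1}=-1$, $s_k=0$, $s_{k+1}=1$, all other clocks equal to $-6\Lambda$, and zero offsets.\\
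(ii) If $I_k$ is not a test, the column $\tilde{\bs C}_k$ of the probe $\tilde s_k$ has the same clocks as $\bs C_k$, and offsets $o_j=(1-\alpha_k)\,l_j(\bs w_k)/2$.\\
(iii) If $I_k$ is a test, the column $\tilde{\bs C}_k$ has $\tilde s_k=0$ and all other entries equal to $-1$.\\
The probes of the tests for {\sf stop} and {\sf escape} have the indices $m-1$ and $m$.
\end{definition}

\begin{theorem}\label{thm-game}
Let $\bs R$ and $\gamma$ be as above, and fix any $\eta,C,\vartheta$. One can compute $\bs\ell^0\in\QQ^m$ from the input, so that every replicator sequence with $\osc(\bs\ell(0)-\bs\ell^0)\le1$ behaves as follows.\\
(i) If the machine reaches {\sf stop}, then $q_m(t)\le1/2$ for all $t$, and $\bs q(t)\to\bs e_{m-1}$.\\
(ii) If it runs forever, then $q_m(t)\le1/2$ for all $t$, and the vertex of every clock is an accumulation point of $\bs q(t)$.\\
(iii) If it reaches {\sf escape}, then $\bs q(t)\to\bs e_m$.
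\end{theorem}

\begin{proof}
Vectors are considered modulo $(1,\ldots,1)$. The constants in $O(\cdot)$ depend only on $\bs R,\eta,C,\vartheta$ and the program. By \eqref{eq-R1}, there is a constant $D$ with the following property. If all entries outside a set $S$ are at least $D$ below the largest entry, then $(\bs\ell(t+1)-\bs\ell(t))/\eta$ is within $2\gamma$, in oscillation, of a convex combination of the columns indexed by $S$.

Let $G_k=\Lambda^kG_0$, where $G_0$ is large compared to $D$ and to all constants below. We divide time into stages $k=0,1,\ldots$, and prove by induction that at the first time $t_k$ of stage $k$,
\begin{equation}\label{eq-inv}
s_k-s_j\ge G_k\ \text{ for all }j\not\equiv k,\qquad|o_j|\le G_k/(8\Lambda)\ \text{ for all }j.
\end{equation}

\noindent\textbf{Step 1. The total error in a stage.}
Suppose first that $I_k$ is not a test. Call the largest of $s_k,\tilde s_k,s_{k+1}$ the \emph{leader}, with ties resolved in favor of the later one in this list. Call all other entries \emph{outsiders}. At time $t_k$, the leader is $s_k$. Let $T_1,T_2,T_3$ be $\eta$ times the numbers of steps made since $t_k$ with the leaders $s_k,\tilde s_k,s_{k+1}$, and let $T=T_1+T_2+T_3$. The stage ends as soon as $T_3\ge2G_{k+1}$. We claim that throughout the stage,
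\begin{equation}\label{eq-out}
\text{every outsider is at least }G_k/5+T/2\text{ below }\max(s_k,s_{k+1}).
\end{equation}
This holds at $t_k$ by \eqref{eq-inv}. Assume that it holds at all times of the stage before $t$.

In both $\bs C_k$ and $\bs C_{k+1}$, the differences $\tilde s_k-s_k$ and $s_{k+1}-\tilde s_k$ equal $1/2$. In $\tilde{\bs C}_k$, they equal $\alpha_k$ and $1-\alpha_k$. By the choice of $\gamma$ and $D$, both differences increase by at least $6\gamma\eta$ at each step. So the leaders occur in the order $s_k,\tilde s_k,s_{k+1}$, where the probe may be skipped. Each of the three pairwise differences increases at this rate or faster, and the outsiders satisfy \eqref{eq-out}. Summing geometric series, we find that the total weight $q$ of the entries other than the leader, summed over the steps, is $O(1)$.

Now sum \eqref{eq-R2} over each of the at most three intervals on which the leader is constant, with $j$ the index of this leader. The times $s$ before the interval contribute $O(1)$, and so do the times inside it. Hence
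\begin{equation}\label{eq-sum}
\bs\ell(t)=\bs\ell(t_k)+T_1\bs C_k+T_2\tilde{\bs C}_k+T_3\bs C_{k+1}+O(1).
\end{equation}
The error does not depend on $k$, on $G_0$, or on the length of the stage.

\noindent\textbf{Step 2. The offsets.}
Write $o=o_k(t_k)$. When $s_k$ loses the lead, we have $o_k=o+O(1)$ by \eqref{eq-sum}, and the new leader is $s_k+O(1)$. If it is $s_{k+1}$, then $o_+=O(1)$ and $T_2=0$. If it is the probe, then at that time
\[
0>s_{k+1}-\tilde s_k=\tilde s_k-s_k-2o_k=-2o+O(1).
\]
By \eqref{eq-sum}, this difference equals $-2o+(1-\alpha_k)T_2+O(1)$ until it changes sign. In both cases, $(1-\alpha_k)T_2\le2o_++O(1)$, with equality up to $O(1)$ once $s_{k+1}$ leads. It follows that
\[
|o_j(t)|\le(\Lambda-1)G_k/(8\Lambda)+O(1)\le G_k/8,
\]
and that at the end of the stage,
\begin{equation}\label{eq-off}
o_j(t_{k+1})=o_j(t_k)+(o_k(t_k))_+\,l_j(\bs w_k)+O(1).
\end{equation}

\noindent\textbf{Step 3. The clocks.}
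Let $s_j$ be an outsider. While $T_3=0$, \eqref{eq-sum} gives $s_k-s_j\ge G_k+T-O(1)$. When $s_{k+1}$ takes the lead, we have $s_{k+1}\ge s_k$, and therefore $T_1+T_2\ge G_k-O(1)$. Afterwards, $s_{k+1}-s_j\ge G_k+T-O(1)$ if $j\not\equiv k+2$. Since $T_3\le2\Lambda G_k+\eta$, we also have
\[
s_{k+1}-s_{k+2}\ge G_k+6\Lambda(T_1+T_2)-T_3-O(1)\ge G_k+T-O(1).
\]
For $j\not\equiv k$, at least one of $s_j,s_{j+1}$ is an outsider. By Step~2, the probe $\tilde s_j$ is therefore at least $(G_k+T)/2-G_k/8-O(1)$ below $\max(s_k,s_{k+1})$. This proves \eqref{eq-out} at time $t$, and thus throughout the stage. The stage ends after finitely many steps, and then $s_{k+1}-s_k\ge T_3-O(1)\ge G_{k+1}$. Hence \eqref{eq-inv} holds for $k+1$.

\noindent\textbf{Step 4. The tests.}
Suppose now that $I_k$ is a test, and that $|o|\ge D'$, where $o=o_k(t_k)$ and $D'$ is a large constant. As long as the probe is at least $D$ below $\max(s_k,s_{k+1})$, its column can be left out of the convex combination. So Steps~1--3 apply, with $T_2=0$, and
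\[
\tilde s_k-\max(s_k,s_{k+1})=o-|s_{k+1}-s_k|/2+O(1).
\]
If $o\le-D'$, this lasts for the whole stage, and \eqref{eq-off} and \eqref{eq-inv} follow as before.

If $o\ge D'$, there is a first time at which the probe is less than $D$ below $s_k$. At that time, $s_{k+1}$ is at least $2D'-O(1)$ below $s_k$, and the outsiders are at least $G_0/5$ below it. The increments are bounded. So, for large $D'$ and $G_0$, these entries remain at least $D$ below $s_k$ during the next $\lceil8D/\eta\rceil$ steps. The difference $\tilde s_k-s_k$ equals $1/2$ in $\bs C_k$ and $1$ in $\tilde{\bs C}_k$, so it increases by at least $\eta/4$ in each of these steps. The probe then exceeds all other entries by $D$. From then on, its distance to each of them increases by at least $\eta/2$ per step, and $\bs q(t)$ converges to its vertex.

\noindent\textbf{Step 5. The simulation.}
Take $\bs x_0$ from Lemma~\ref{lem-prog}, for a large constant $K$. Let $\bs\ell^0$ have $s_0=0$, all other clocks equal to $-2G_0$, and offsets $l_j(\bs x_0)$. A rational $G_0$ for which \eqref{eq-inv} holds at $t_0=0$ can be computed from $\bs x_0$. Define $\bs x_{k+1}=\bs x_k+(o_k(t_k))_+\bs w_k$. By \eqref{eq-off},
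\[
o_j(t_k)=l_j(\bs x_k)+O(k+1),\qquad\text{and so}\qquad\bs x_{k+1}=I_k(\bs x_k)+O(k+1).
\]
For large $K$, Lemma~\ref{lem-prog} shows by induction that a test has $o\ge D'$ if the machine is in the tested state, and $o\le-D'$ otherwise. Thus the stages continue until the machine reaches a final state, and in that case $\bs q(t)$ converges to the corresponding vertex. If this never happens, \eqref{eq-inv} shows that the weight of $s_k$ at time $t_k$ tends to $1$. Unless the machine reaches {\sf escape}, the entry $\ell_m$ is never the largest one, so that $q_m\le1/2$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $\bs R$ and $\gamma$ as in Theorem~\ref{thm-game}. Subtract from each column of $\bs R$ its diagonal entry, and multiply the matrix by a positive integer $K_0$ which clears the denominators. The resulting matrix is admissible. By Definition~\ref{def-rep}, its replicator sequences with parameters $(\gamma,\eta,C,\vartheta)$ are replicator sequences of $\bs R$ with parameters $(\gamma,K_0\eta,C,\vartheta)$.

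Apply Theorem~\ref{thm-embed} to the admissible matrix. It gives $\tA,f_0,\Delta$ and the parameters $\eta,C,\vartheta$. With these parameters fixed, Theorem~\ref{thm-game} gives $\bs\ell^0$ for each input $\bs N$. Let $\set U_{\bs N}$ be the corresponding open set of starting points. The three cases follow by combining the conclusions of the two theorems.
\end{proof}

\section{Conclusions}
We have shown that the cyclic Jacobi algorithm for real symmetric tensors of any order $d\ge3$ can carry out an arbitrary computation in exact arithmetic. It is not globally convergent, its convergence is undecidable, and no stopping rule can guarantee, for all tensors and starting points, that the cost function is close to its limit. For order three, this separates the cyclic rule from the gradient rule, which converges for every tensor \cite{LUC18}. Our construction does not determine the smallest dimension in which undecidability occurs, nor whether the tensor can be taken rational. It also says nothing about orthogonally decomposable tensors.

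\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem-model} for $d\ge4$]
With $B_{ik}$ as in \eqref{eq-B}, define
\begin{equation}\label{eq-high}
\tA(\bs x,\bs\zeta)\eqdef\sum_{i,k}\Big(x_{ik}^d+\frac d3\,x_{ik}^{d-2}B_{ik}\Big)+\sum_aW(\bs x,\zeta_a),
\end{equation}
where $\bs x$ is the vector of all cell coordinates, and
\[
W(\bs x,\zeta)\eqdef
\begin{cases}
\varepsilon_d\,|\zeta|^{d-1}\re\zeta,&d\text{ odd},\\[2pt]
|\zeta|^d+\|\bs x\|^2|\zeta|^{d-4}\big(n_d|\zeta|^2-\frac d3\varepsilon^2(\re\zeta)^2\big),&d\text{ even}.
\end{cases}
\]
Here $\varepsilon_d^2=2d\varepsilon^2/(3(d-1))$, $n_4=1$, and $n_d=d/2$ for $d\ge6$.

(i) The term $x_{ik}^{d-2}B_{ik}$ is $O(\|\bs Y\|^3)$ at every column other than $(i,k)$. Apart from $W$, column $(i,k)$ contributes $1$ plus $d/3$ times the quadratic part of \eqref{eq-cellcol}. We will have $K_{ia}=0$.

For odd $d$, the form $W$ is negligible at the cell columns. The two columns of rotor $a$ contribute
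\[
\varepsilon_d^2-\frac d3\,\varepsilon^2\Big(\frac2{d-1}\|\bs Y\bs v_a\|^2+2\sum_p(\re u_{ap})^2\|\bs Yu_{ap}\|^2\Big).
\]
For even $d$, they contribute
\[
2-d\sum_{b\ne a}\|\bs Z_{ab}\|^2+\sum_{i,k}\Big((2n_d-d)|w_{iak}|^2-\frac{2d}3\,\varepsilon^2\sum_p(\re u_{ap})^2\ip{u_{ap}}{w_{iak}}^2\Big).
\]
If $d\ge6$, then $2n_d-d=0$, and $W$ is negligible at the cell columns. If $d=4$, then $2n_d-d=-2$, and $W$ adds $\sum_a(2|w_{iak}|^2-\frac83\varepsilon^2(\re w_{iak})^2)$ at column $(i,k)$. So the terms $\pm2|w_{iak}|^2$ cancel. In all cases, (i) follows from \eqref{eq-trig}.

(ii) At $\bs Y=0$, the terms $x_{ik}^{d-2}B_{ik}$ vanish on the plane of every pair. The restriction of $\tA$ to the plane of a regular pair is $\alpha x^d+\alpha'y^d$ with $\alpha\alpha'\ne0$, which was treated before, except when $d$ is even and the pair joins a cell to a rotor. In that case it is $x^d+y^d+n'x^2y^{d-2}$ with $0<n'\le n_d$. By comparing coefficients with $(x^2+y^2)^{d/2}$, we see that its values on the unit circle lie in $(0,1]$, and equal $1$ only on the axes. The inequality $h''(0)<0$ follows from (i).

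(iii) Every monomial of \eqref{eq-high} which involves cell $i$ has degree at least two in that cell. The terms $x_{ik}^{d-2}B_{ik}$ vanish on the plane of the pair, and $W$ is even in each cell coordinate. So the restriction of $\tA$ contains neither $x^{d-1}y$ nor $xy^{d-1}$.

(iv) For odd $d$, the argument for $d=3$ applies with the divisor $6$ replaced by $2d$. For even $d$, we have $E_{ab}=6\|\bs Z_{ab}\|^2$, and the four updates annihilate $\bs Z_{ab}$.
\end{proof}

\end{document}
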